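# Regret Lower Bounds for Every Tuning of Randomized Least Squares Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized Least Squares Policy Optimization (RLSPO) explores a linear kernel MDP by keeping the largest of $M$ Gaussian perturbations of its critic. Ishfaq et al. (2021) state a regret bound of $\widetilde O(d^{3/2}H^2\sqrt K)$ for dimension $d$, horizon $H$ and $K$ episodes. We determine how far this bound can be lowered. Our setting has a fixed initial state and $K^2$ actions, with $d$ and $H$ above a constant and $K$ above a polynomial in $dH$.

For every step size, ridge parameter, pair of noise scales and $M$, we construct an MDP on which the expected regret is $\widetilde\Omega(dH^2\sqrt K)$. One tuning attains this rate up to logarithms. The rate exceeds the known information-theoretic lower bound by a factor $\sqrt H$. Our lower bound also holds for OPPO and for the bonus form of UCRL-VTR, at every bonus scale. The main construction shows that value-targeted regression can be biased by order $H\sqrt d$ confidence widths even on i.i.d. trajectories.

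## 1. Introduction

Provably efficient reinforcement learning algorithms prescribe large exploration constants, and experiments usually replace them by tuned ones. A weak regret guarantee may therefore come from the analysis, from the constants, or from the algorithm itself. Minimax lower bounds cannot tell these causes apart.

We separate them for RLSPO (Ishfaq et al., 2021), which combines an exponential-weights actor with a randomized critic trained by unweighted value-targeted regression. Its stated regret is $\widetilde O(d^{3/2}H^2\sqrt K)$. Its deterministic counterpart OPPO achieves $\widetilde O(dH^2\sqrt K)$ (Cai et al., 2020). The lower bound for general algorithms is $\Omega(dH^{3/2}\sqrt K)$, and variance-weighted regression attains it up to logarithms when rewards are known and $d\ge H$ (Zhou et al., 2021). We know of no earlier result that prevents a well-tuned unweighted method from doing the same.

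Our results concern a fixed initial state. The lower bounds use $K^2$ actions, sufficiently large $d$ and $H$, and $K\ge\mathrm{poly}(dH)$. The hard MDP may depend on the tuning. Our contributions are these:

- Every tuning of RLSPO has worst-case regret $\widetilde\Omega(dH^2\sqrt K)$, with no logarithmic loss when $d\ge\log K$. The same holds for OPPO and for greedy planning with elliptical bonuses.
- A short analysis gives a matching upper bound in expectation. Up to logarithms, the stated rate can be improved by exactly $\sqrt d$.
- Suppose the step size is at most $K^{-1/8}$, and the ridge parameter and noise scales are at most a small power of $K$. Then using $M\le\log_2K$ samples costs a further $\widetilde\Theta(\min\{H,H^22^{-M}\}K)$ under the best such tuning. In particular, the original choice of $M$, which does not grow with $K$, needs a correction.

## 2. Background

We write $\|x\|_A=\sqrt{x^\top Ax}$ and $x^\pm=\max\{\pm x,0\}$, and $\Phi$ is the standard normal distribution function. Put $L_h=H-h+1$ and $[x]_h=\min\{x,L_h\}^+$. The letters $c,C$ denote positive absolute constants that may change between occurrences. A tilde on $O,\Omega,\Theta$ hides logarithms.

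An episodic MDP has transition kernels $\mathbb P_h$, deterministic rewards $r_h\in[0,1]$ and a fixed initial state $s_1$. For policies $\pi^1,\dots,\pi^K$,
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\pi^k}(s_1)\big).$$

### 2.1. Linear Function Approximation in RL

**Assumption 2.1 (Linear kernel MDP).** There are known maps $\psi,\varphi$ into $\mathbb R^d$ and unknown vectors $\mu_h,w_h$ of norm at most $\sqrt d$ such that
$$\mathbb P_h(s'\mid s,a)=\psi(s,a,s')^\top\mu_h,\qquad r_h(s,a)=\varphi(s,a)^\top w_h .$$
Moreover $\|\varphi\|_2\le1$, and $\|\sum_{s'}\psi(s,a,s')V(s')\|_2\le\sqrt dH$ for every $V:\mathcal S\to[0,H]$.

This is the assumption of Ishfaq et al. with $\varphi$ normalized. We take $\mathcal S$ finite.

## 3. Algorithm

We recall RLSPO. A *tuning* consists of $\alpha,\lambda>0$, $\sigma_1,\sigma_2\ge0$ and an integer $M\ge1$. It may depend on $d,H,K$.

**Policy Improvement Step.** Episode $k$ is played with
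$$\pi_h^k(a\mid s)\propto\exp\Big(\alpha\sum_{t<k}Q_h^t(s,a)\Big).$$

**Policy Evaluation Step.** Set $V^k_{H+1}=0$. For $h=H,\dots,1$, let $\phi_h^k(s,a)=\sum_{s'}\psi(s,a,s')V_{h+1}^k(s')$. Two ridge regressions with parameter $\lambda$ are fitted on the episodes $t<k$:

- $\widehat\theta_h^k$ regresses $V_{h+1}^t(s_{h+1}^t)$ on $\phi_h^t(s_h^t,a_h^t)$. Its regularized Gram matrix is $\Sigma_h^k$.
- $\widehat w_h^k$ regresses $r_h(s_h^t,a_h^t)$ on $\varphi(s_h^t,a_h^t)$. Its regularized Gram matrix is $\Lambda_h^k$.

**Optimistic Sampling.** Draw independent $\xi^j\sim\mathcal N(0,\sigma_1^2(\Sigma_h^k)^{-1})$ and $\epsilon^j\sim\mathcal N(0,\sigma_2^2(\Lambda_h^k)^{-1})$ for $j\le M$. Set
$$Q_h^k=\Big[\max_j\varphi^\top(\widehat w_h^k+\epsilon^j)+\max_j(\phi_h^k)^\top(\widehat\theta_h^k+\xi^j)\Big]_h,\qquad V_h^k=\langle Q_h^k,\pi_h^k\rangle .$$
Given the earlier episodes, the $k$-th trajectory is independent of the $k$-th critic.

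**Effective Noise Scales.** Let $G$ be the maximum of $M$ independent standard normals. Define
$$m=\mathbb EG^+,\qquad Z=G/m,\qquad b_1=m\sigma_1,\qquad b_2=m\sigma_2 .$$
For any $x$ determined before the perturbations are drawn,
$$\max_jx^\top\xi^j=b_1\|x\|_{(\Sigma_h^k)^{-1}}Z\tag{3.1}$$
with a fresh copy of $Z$, and similarly for rewards. Positive multiples of $x$ share the same copy. Copies taken from different episodes, steps or regressions are independent.

## 4. Main Result

Let $R$ be the supremum of $\mathbb E\,\mathrm{Regret}(K)$ over MDPs with $K^2$ actions that satisfy Assumption 2.1. The lower bounds involve small absolute constants $\varepsilon,\eta>0$ and a large one, $C_0$. They assume
$$d,H\ge C_0,\qquad K\ge(dH)^{C_0}.\tag{4.1}$$
Put $\ell=\max\{1,\sqrt{(\log K)/d}\}$. Call a tuning *moderate* if $\max\{\lambda,b_1,b_2\}\le K^\varepsilon$. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $K\to\infty$, uniformly in the other parameters.

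**Theorem 4.1.** Under (4.1), every tuning of RLSPO satisfies
$$R\ge c\,dH^2\sqrt K/\ell .$$
More precisely, if $R\le K^{1/2+\varepsilon/5}$, then the tuning is moderate and
$$M>\tfrac1{25}\log_2K,\qquad b_1>\eta H\sqrt d/\ell,\qquad R\ge c\,b_1H\sqrt{dK}.$$

**Theorem 4.2.** Assume (4.1). For every moderate tuning with $\alpha\le K^{-1/8}$ and $M\le\log_2K$, there is an MDP in the same class on which, w.h.p.,
$$\mathrm{Regret}(K)\ge cM^{-2}\min\{H,H^22^{-M}\}K .$$

**Theorem 4.3.** Let $\kappa\ge1$, $|\mathcal A|\ge2$ and $\iota=\log(e+KH^2)$. Take $\lambda=1$, $\alpha=\sqrt{2\log|\mathcal A|/(H^2K)}$, $\sigma_1=2\kappa H\sqrt{d\iota}$ and $\sigma_2=\kappa\sqrt d$. Under Assumption 2.1, with a fixed initial state, for all $d,H,K,M$,
$$\mathbb E\,\mathrm{Regret}(K)\le H^2\sqrt{2K\log|\mathcal A|}+C\kappa m\iota\,dH^2\sqrt K+2\Phi(1/\kappa)^MH^2K .$$

Taking $\kappa=1$ and $M=\lceil3\log K\rceil$ shows that Theorem 4.1 is tight up to logarithms.

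Taking $\kappa=M$ gives $\Phi(1/\kappa)^M\le e\,2^{-M}$. So under (4.1), for each $M\le\log_2K$, the best moderate tuning with $\alpha\le K^{-1/8}$ has
$$R=\widetilde\Theta\big(dH^2\sqrt K+\min\{H,H^22^{-M}\}K\big).$$
The two terms balance at $M=\log_2(\sqrt K/d)$.

**Corollary 4.4.** Replace the perturbations by the bonuses $b_1\|\phi_h^k\|_{(\Sigma_h^k)^{-1}}$ and $b_2\|\varphi\|_{(\Lambda_h^k)^{-1}}$. Under (4.1), $R\ge c\,dH^2\sqrt K/\ell$ for all $\alpha,\lambda,b_1,b_2$. This remains true if the rewards are known, if the policy is greedy for $Q^k$ with uniform tie-breaking, or both.

With known rewards, these algorithms are OPPO and the bonus form of UCRL-VTR. For $d\ge\max\{H,\log K\}$, each tuning of either is therefore worse than the weighted method of Zhou et al. (2021) by a factor $\widetilde\Omega(\sqrt H)$.

**Remark 4.5.** Theorem 4.1 of Ishfaq et al. takes $M=d\log(\delta/18)/\log\Phi(1)$. Fix $d,H\ge C_0$ and $\delta<1$, and let $K\to\infty$. Their tuning satisfies the hypotheses of our Theorem 4.2, and $K^2$ actions satisfy their condition on $|\mathcal A|$. The regret is then linear in $K$, so their theorem fails as stated. The probability in their Lemma 4.8 is computed for one $(s,a,h,k)$ and then used for all of them. Our counterexample needs $K$ exponential in $d$, and Theorem 4.3 supplies a corrected guarantee.

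**Remark 4.6.** Ishfaq et al. regard their extra $\sqrt d$ as unavoidable, by analogy with linear Thompson sampling. There the action maximizes the current perturbed estimate. RLSPO acts before the current perturbation is drawn, and this is why Theorem 4.3 avoids the factor.

### 4.1. Proof and key lemmas

All hard instances have the following form.

**Definition 4.7 (Test MDP).** At step 1, an action-independent *lottery* selects the next state. Actions matter only at *decision states*, which are reached at step 2. A decision state $z$ has one optimal action $a^*$ and $K^2-1$ identical copies of an action $a_0$ that is worse by a *gap* $\Delta$. Write $z^*=(z,a^*)$, $z^0=(z,a_0)$ and
$$D_k=\sum_{t<k}\big(Q_2^t(z^*)-Q_2^t(z^0)\big).$$
The *blocked run* executes $a_0$ whenever the algorithm draws $a^*$ at $z$.

**Lemma 4.8 (Trapping).** Suppose there is one decision state, selected with probability $p$, and let $k_1\le K/2$ be a positive integer. Suppose that with probability at least $\vartheta$ the blocked run has $\alpha D_k\le1$ for all $k\in[k_1,K]$. Then the true run has $\mathrm{Regret}(K)\ge p\Delta K/4$ with probability at least $\vartheta-p(k_1-1)-e/K$.

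*Proof.* If $\alpha D_k\le1$, then
$$\pi_2^k(a^*\mid z)=\frac{e^{\alpha D_k}}{e^{\alpha D_k}+K^2-1}\le \frac e{K^2}.\tag{4.2}$$
Drive both runs by the same randomness, drawing $a^*$ when an independent uniform variable falls below $\pi_2^k(a^*\mid z)$. Outside an event of probability $p(k_1-1)+e/K$, the state $z$ is not visited before episode $k_1$ and all these uniforms exceed $e/K^2$. On the assumed event the runs then coincide. Each episode $k\ge k_1$ costs at least $p\Delta/2$. ∎

A *$(\Delta,\gamma)$-trap* is a test MDP with one decision state, defined for every $p\le1/2$, whose gap is at least $\Delta$. It *succeeds* if its blocked run satisfies
$$D_k\le K^{1/8}-\gamma k\qquad\text{for all }k\le K .$$
The next five lemmas assume (4.1) and are proved in Appendix D.

**Lemma 4.9 (Shrinkage).** For a moderate tuning with $b_1\le\sqrt{\lambda d}/8$, there is an $(H/3,1)$-trap that succeeds w.h.p.

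**Lemma 4.10 (Self-induced bias).** For a moderate tuning with $M>\frac1{25}\log_2K$ and $\sqrt{\lambda d}/8\le b_1\le\eta H\sqrt d/\ell$, there is a $(1,1)$-trap that succeeds with probability at least $3/4$.

This is the central lemma. The features at step 2 depend on optimistic values at step 3, and those values depend on earlier outcomes at step 2. We use this feedback to make each of $d-1$ coordinates record a fair coin only until its first success. The resulting optional-stopping biases add up along one fixed direction.

**Lemma 4.11 (Truncation).** For a moderate tuning with $b_1\ge\sqrt{\lambda d}/8$ and $M\le\log_2K$, there is a $(\gamma,\gamma)$-trap that succeeds w.h.p., where $\gamma=cM^{-2}\min\{H,H^22^{-M}\}$.

**Lemma 4.12 (Over-exploration).** A moderate tuning with $M\ge4$ and $b_1\ge K^{-1/10}$ has $R\ge cb_1H\sqrt{dK}$.

**Lemma 4.13 (Extreme tunings).** A tuning that is not moderate has $R>K^{1/2+\varepsilon/5}$.

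*Proof of Theorem 4.1.* By (4.1), $K^{1/2+\varepsilon/5}\ge dH^2\sqrt K$, so it suffices to prove the second statement. Suppose $R\le K^{1/2+\varepsilon/5}$. The tuning is moderate by Lemma 4.13.

If a $(K^{-1/20},K^{-1/20})$-trap succeeds, then $D_k\le0$ for $k\ge K^{1/5}$. Were its success probability at least $3/4$, Lemma 4.8 with $p=K^{-1/4}$ and $k_1=\lceil K^{1/5}\rceil$ would give $R\ge cK^{7/10}$, whatever $\alpha$ is. So no such trap exists.

Lemma 4.9 now forces $b_1>\sqrt{\lambda d}/8$. Lemma 4.11 then forces $M>\frac1{25}\log_2K$, and Lemma 4.10 forces $b_1>\eta H\sqrt d/\ell$. Lemma 4.12 finishes the proof. ∎

*Proof of Theorem 4.2.* Take the trap of Lemma 4.9 or 4.11, according to the size of $b_1$. When it succeeds, $\alpha D_k\le1$ for all $k$. Apply Lemma 4.8 with $p=1/2$ and $k_1=1$. ∎

## 5. Conclusion and future work

In the regime (4.1), the best-tuned worst-case regret of RLSPO is $\widetilde\Theta(dH^2\sqrt K)$. Noise much below $H\sqrt d$ cannot cover the bias that the critic creates at a single step. Noise of that size is then paid for at every step.

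Our constructions use many duplicate actions and signed features, both allowed by the model, and we have not optimized $C_0$. We do not treat a constant number of actions or parameters that adapt to the data. The sharp dependence on $M$ is proved only for moderate tunings with $\alpha\le K^{-1/8}$.

## A. Related Work

**Regret minimization in the linear setting.** Ayoub et al. (2020) analyze value-targeted regression in UCRL-VTR. Zhou et al. (2021) improve its horizon dependence by variance weighting, and He et al. (2022) bring weighting to policy optimization. These works improve upper bounds and leave open whether the unweighted algorithms are really worse. Zhang et al. (2026) prove a gap-dependent lower bound for ellipsoidal optimism in linear MDPs. Their class contains a nearly minimax-optimal algorithm, so their bound does not separate it from the minimax rate.

**Bias of adaptive least squares.** Optional-stopping bias is classical; see Nie et al. (2018) for bandits. The idea of adding up many biased coordinates to gain $\sqrt d$ comes from Lattimore and Szepesvári (2020, Chapter 20) and from Hamidi and Bayati (2020). The latter is the closest earlier work, and shows that uninflated linear Thompson sampling can fail. Ben Yahmed et al. (2026) show that LinUCB with a small radius can lock onto a vertex of a polytope. Our bias has a different source: it needs no adaptive choice of actions. This is what lets Lemma 4.10 apply to arbitrarily slow actors.

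**Optimistic sampling.** Maximizing over several samples appears in Agrawal and Jia (2017). Kitamura et al. (2026) use optimism in expectation in linear bandits, and trace the extra $\sqrt d$ to the dependence of the action on the noise. Theorem 4.3 combines that viewpoint with the analysis of Cai et al. (2020). We include it to show that the lower bounds are tight.

| Algorithm | Upper bound | Lower bound |
|---|---|---|
| RLSPO | $dH^2\sqrt K$ (Theorem 4.3) | $dH^2\sqrt K$, every tuning (Theorem 4.1) |
| OPPO | $dH^2\sqrt K$ (Cai et al.) | $dH^2\sqrt K$, every tuning (Corollary 4.4) |
| Unrestricted, known rewards | $dH^{3/2}\sqrt K$ for $d\ge H$ (Zhou et al.) | $dH^{3/2}\sqrt K$ with $2^{d-1}$ actions (Zhou et al.) |

Table 1: Rates up to logarithms, for large $K$. Our lower bounds assume (4.1) and $K^2$ actions.

## B. Definitions

**Polynomial factors.** The symbol $\Pi$ denotes a quantity bounded by a fixed polynomial in $d,H,\lambda,b_1,b_2,\log K$. It may change between occurrences. Only finitely many polynomials occur. We choose $\varepsilon$ small, and then $C_0$ large, so that each $\Pi$ is at most $K^{1/100}$ for moderate tunings under (4.1).

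**Features.** Test MDPs have $\mu_h=\mu$ and $w_h=w$, both equal to $e_0$ unless stated otherwise. Here $e_0,\dots,e_n$ is the standard basis and $n=d-1$. Unspecified features are zero, and we omit the action where it is irrelevant.

We write $s\to s'$ for $\psi(s,s')=e_0$, a deterministic transition. The lottery has $\psi(s_1,s)=\mathbb P(s\mid s_1)e_0$. There is a sink $\bot\to\bot$, whose estimated value is always zero. A feature orthogonal to $\mu$ does not affect the dynamics, but it does enter $\phi_h^k$.

Every instance below has $\|\mu\|,\|w\|\le\sqrt d$, $\|\varphi\|\le1$ and $\sum_{s'}\|\psi(s,a,s')\|\le\sqrt d$. Hence it satisfies Assumption 2.1.

**Definition B.1 (Anchor).** Suppose all reward features are multiples of $e_0$. Let $g$ be a state whose only transition feature is $\psi(g,g)=e_i$, where $e_i^\top\mu=1$, and let $\varphi(g)=re_0$ with $r\in[1/2,1]$.

A step-$h$ sample is *regular* if its feature is $V_{h+1}^t(g)e_i$ and its target is $V_{h+1}^t(g)$. Step $h$ is *clean* if, in the run considered, every sample with nonzero $i$-th coordinate is regular. We call $g$ an *anchor* for coordinate $i$ if the lottery selects it with probability at least $1/(4d)$ and all steps $h\ge3$ are clean. Let $S_{h,i}^k$ be the sum of $V_{h+1}^t(g)^2$ over the regular samples with $t<k$.

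For $h\ge2$, write $\widetilde w_h=\max_je_0^\top(\widehat w_h^k+\epsilon^j)$ and $\widetilde\theta_{h,i}=\max_je_i^\top(\widehat\theta_h^k+\xi^j)$. The reward regression is scalar and noiseless, and so is coordinate $i$ at a clean step. Therefore
$$\widetilde w_h=1-\frac{\lambda}{(\Lambda_h^k)_{00}}+\frac{b_2Z}{\sqrt{(\Lambda_h^k)_{00}}},\qquad \widetilde\theta_{h,i}=1-\frac{\lambda}{\lambda+S^k_{h,i}}+\frac{b_1Z'}{\sqrt{\lambda+S^k_{h,i}}}.\tag{B.1}$$

## C. Concentration Bounds

**Lemma C.1 (Calibration).** For a moderate tuning, w.h.p. the following hold for all $k\ge K^{1/40}$ and every anchor $g$, with coordinate $i$ and reward $r$.

1. $(\Lambda_h^k)_{00}\ge ck/d$ for $2\le h\le H$, and $S_{h,i}^k\ge ck/d$ for $2\le h<H$.
2. At those steps, respectively, $\max_j|e_0^\top\epsilon^j|\le\Pi/\sqrt k$ and $\max_j|e_i^\top\xi^j|\le\Pi/\sqrt k$.
3. $|V_h^k(g)-rL_h|\le\Pi/\sqrt k$ for $h\ge3$.

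*Proof.* By a Chernoff bound, the lottery selects $g$ at least $k/(8d)$ times before each $k\ge Cd\log K$. Thus $(\Lambda_h^k)_{00}\ge\lambda+k/(32d)$, and $e_0^\top\widehat w_h^k\ge1/2$ once $k\ge\Pi$.

Consider such an episode and a step $h\ge3$. With probability at least $1/4$, both copies of $Z$ in (B.1) are nonnegative, and then $V_h^k(g)\ge1/4$. The lottery is independent of this event. So the episode adds at least $1/16$ to $S_{h-1,i}$ with conditional probability at least $1/(16d)$. A second Chernoff bound proves part 1.

We have $\Sigma_h^k\succeq\lambda I+S_{h,i}^ke_ie_i^\top$. A Gaussian union bound gives
$$|e_i^\top\xi^j|\le\sigma_1\sqrt{2\log(2MK^3)/S^k_{h,i}}$$
for all indices, and likewise for rewards. Since $m\ge c\sqrt{\log2M}$, part 2 follows.

By (B.1), $\widetilde w_h$ and $\widetilde\theta_{h,i}$ are now within $\Pi/\sqrt k$ of $1$. Part 3 follows by backward induction in $V_h(g)=[r\widetilde w_h+V_{h+1}(g)\widetilde\theta_{h,i}]_h$. ∎

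## D. Regret Lower Bounds

Throughout, $L=L_3=H-2$. We often omit the episode index, and we use the facts about $Z$ collected in Lemma F.1.

### D.1. Proof of Lemma 4.9

Let $g$ be an anchor for coordinate 0 with reward $1/2$. The lottery selects $z$ with probability $p$ and $g$ otherwise. Set $\mu=e_0+\frac{\sqrt d}2e_1$ and
$$z^0\to g,\qquad\psi(z^*,u)=\tfrac2{\sqrt d}e_1,\qquad u\to u,\qquad\varphi(u)=e_0 .$$
The gap is $L/2$. The blocked run never samples coordinate 1, so
$$Q_2(z^*)\le \frac{2Lb_1}{\sqrt{\lambda d}}Z^+\le \frac L4Z^+.$$
Step 2 is clean, so Lemma C.1 gives $Q_2(z^0)\ge L/2-1$ for $k\ge K^{1/10}$. Summing and using Lemma F.1(e) gives $D_k\le K^{1/8}-k$ for all $k$, w.h.p. ∎

### D.2. Proof of Lemma 4.10

**The instance.** Let $g$ be an anchor for coordinate 0 with reward 1, and put $q=K^{-1/20}$. The lottery selects $z$ with probability $p$, each of $x_1,\dots,x_n$ with probability $q/n$, and $g$ otherwise. For $1\le i\le n$ set
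$$\psi(x_i,y_i)=\psi(x_i,\bot)=\tfrac12e_0,\qquad\psi(x_i,v_i)=\tfrac{\sqrt\lambda}Le_i,$$
$$y_i\to\bot,\quad\psi(y_i,g)=\tfrac{\sqrt d}2e_i,\qquad v_i\to\bot,\quad\psi(v_i,g)=\tfrac{4\sqrt\lambda}{b_1}e_i .$$
At the decision state set
$$z^0\to g,\qquad\varphi(z^*)=e_0,\qquad\psi(z^*,g)=e_0-\nu,\qquad\nu=\frac{\sqrt\lambda}{nL}\sum_{i=1}^ne_i .$$
The gap is 1. The hypotheses give
$$\sqrt\lambda\le8\eta H/\ell,\qquad4\sqrt\lambda/b_1\le32/\sqrt d\le\sqrt d/2,\tag{D.1}$$
so the norm conditions hold.

We analyze the blocked run. Its trajectories are i.i.d. once identical actions are identified. Call a visit to $x_i$ a *trial*. It is a *success* if it leads to $y_i$, which has probability $1/2$. The state $v_i$ is never visited.

**Step 1: the first success switches a coordinate off.** For a trial at $x_i$ in episode $t$, let $I_t$ indicate success, and put
$$\chi_t=V_3^t(v_i)/L,\qquad\upsilon_t=V_3^t(y_i)/L .$$
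The step-3 Gram matrix is diagonal, and all targets in coordinate $i\ge1$ are zero. By (3.1) and (D.1),
$$L\chi_t=\Big[4V_4^t(g)\,Z_t\sqrt{\lambda/(\Sigma_3^t)_{ii}}\Big]_3,\qquad\chi_t\le\upsilon_t\le1 .$$

Stop counting trials just before the first one with $V_4^t(g)<L/2$. This is decided before $Z_t$ and $I_t$ are revealed. W.h.p. it never happens, by Lemma C.1 and because a trial occurs before episode $K^{1/40}$ with probability at most $K^{-1/40}$.

Up to and including the first success at $x_i$, we have $(\Sigma_3^t)_{ii}=\lambda$. Hence $\chi_t=\upsilon_t=1$ whenever $Z_t\ge1/2$. Let $J_i$ count the exceptions among these trials. Wald's identity gives $\mathbb EJ_i\le2\,\mathbb P(Z<1/2)=o(1)$.

After $j\ge1$ successes, $(\Sigma_3^t)_{ii}\ge jdL^2/16$, so $\chi_t\le16Z_t^+\sqrt{\lambda/(jd)}/L$. On average at most two trials occur for each $j$. Let $\Gamma_i$ be the sum of $\chi_t^2$ over the trials after the first success. By (D.1),
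$$\mathbb E\Gamma_i\le\frac{C\lambda\log K}{dH^2}\le C\eta^2 .$$
Let $W_i$ be the largest absolute partial sum of the martingale differences $\chi_t\upsilon_t(I_t-\frac12)$ over those trials. Doob's inequality gives $\mathbb EW_i\le C\eta$.

Set $E_i=J_i+\Gamma_i+W_i$. Fix $\eta\le1/200$ so small that $\mathbb EE_i\le10^{-3}$ under (4.1).

**Step 2: each coordinate is biased.** Summing over the trials at $x_i$ before episode $k$, define
$$X_i=\sum_t\chi_t\upsilon_t(I_t-\tfrac12),\qquad Y_i=1+\sum_t\chi_t^2 .$$
Draw an infinite coin sequence for each $x_i$ in advance, and let $N_i$ be the index of its first success. The variables
$$T_i=\frac{1-N_i/2}{1+N_i}$$
are i.i.d. and bounded by $1/2$ in absolute value. Since $\mathbb E(1+N_i)^{-1}=2\log2-1$, their mean is $3\log2-2>0.079$.

W.h.p. every $x_i$ has had a success before episode $K^{1/10}$, and $\max_iN_i\le C\log K$. From then on,
$$|X_i-(1-N_i/2)|\le J_i/2+W_i,\qquad|Y_i-(1+N_i)|\le J_i+\Gamma_i .$$
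As $Y_i\ge1$, this gives $|X_i/Y_i-T_i|\le E_i$.

By Markov's inequality, $\frac1n\sum_iE_i\le0.01$ with probability at least $0.9$. By Chebyshev's inequality, $\frac1n\sum_iT_i\ge0.075$ with probability at least $0.9$. So with probability at least $0.8-o(1)$,
$$\frac1n\sum_i\frac{X_i}{Y_i}\ge0.065\quad\text{and}\quad\max_i|X_i|\le\Pi\qquad\text{for all }k\ge K^{1/10}.\tag{D.2}$$

**Step 3: the regression inherits the bias.** Fix $k\ge K^{1/10}$. Write $\Sigma=\Sigma_2^k$, $S=S_{2,0}^k\ge ck/d$ and $u=\widehat\theta_2^k-\mu$.

A trial has feature $\frac L2\upsilon_te_0+\sqrt\lambda\chi_te_i$ and residual $L\upsilon_t(I_t-\frac12)$. All other step-2 samples are regular and have zero residual. The normal equations are therefore
$$\Sigma u=A-\lambda e_0,\qquad A_i=\sqrt\lambda LX_i\quad(i\ge1),$$
where $A_0$ is a martingale with increments at most $H^2$. By Azuma's inequality, w.h.p. $|A_0|\le\Pi\sqrt k$ for all $k$. Since $\Sigma\succeq\mathrm{diag}(S,\lambda,\dots,\lambda)$,
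$$Su_0^2\le\|u\|_\Sigma^2\le\frac{(A_0-\lambda)^2}S+L^2\sum_iX_i^2\le\Pi .$$
Thus $|u_0|\le\Pi/\sqrt k$. The $i$-th normal equation reads
$$\frac{\sqrt\lambda}Lu_i=\frac{X_i}{Y_i}-\frac{u_0\sum_t\upsilon_t\chi_t}{2Y_i}.$$
W.h.p. at most $2qk$ trials precede episode $k$, for all $k\ge K^{1/10}$. By Cauchy–Schwarz, the last term is then at most $|u_0|\sqrt{2qk}\le\Pi\sqrt q=o(1)$ in absolute value. Averaging over $i$ and using (D.2) gives
$$\nu^\top(\widehat\theta_2^k-\mu)\ge0.06,\qquad\text{while}\qquad\|\nu\|_{\Sigma^{-1}}\le\frac{\|\nu\|}{\sqrt\lambda}=\frac1{L\sqrt n}.\tag{D.3}$$
The error along the fixed direction $\nu$ is thus at least $cH\sqrt d\,\|\nu\|_{\Sigma^{-1}}$.

**Step 4: the noise does not cover the bias.** We have $b_1\|\nu\|_{\Sigma^{-1}}\le2\eta\le0.01$. By (3.1), (D.3) and Lemma C.1(2),
$$\max_j(e_0-\nu)^\top(\widehat\theta_2^k+\xi^j)\le0.95+0.01Z^+ .$$
For $k\ge K^{1/10}$ it follows that
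$$Q_2(z^*)\le2+L(0.95+0.01Z^+),\qquad Q_2(z^0)\ge L-1 .$$
Summing and using Lemma F.1(e) gives $D_k\le K^{1/8}-k$ for all $k$. The events used have joint probability at least $0.8-o(1)\ge3/4$. ∎

### D.3. Proof of Lemma 4.11

**The instance.** Let $J=\lfloor H/2\rfloor$. By Lemma F.1(c), there is an absolute constant $B\ge1$ with $\mathbb E[(BZ)^{-1/2}\mid Z>0]\le1/2$.

Let $g$ be an anchor for coordinate 0 with reward $1-\tau$, where $\tau\le1/2$ is chosen below. The lottery selects $z$ with probability $p$ and $g$ otherwise. The pair $z^0$ has the same features as $g$. The optimal path is
$$z^*=u_2\to u_3\to\dots\to u_H\to\bot,\qquad\varphi(u_h)=e_0 .$$
Add states $f_3,\dots,f_J$, each moving to $\bot$, and put $f_{J+1}=g$. For $3\le h\le J$ set
$$\psi(u_h,f_{h+1})=\psi(f_h,f_{h+1})=(B\sqrt\lambda/b_1)e_1 .$$
These features have norm at most $8B/\sqrt d$. The gap is $\tau L_2$.

The blocked run never samples coordinate 1. Write $F_h=V_h(f_h)$, and let $U_h$ be the estimated value of $u_h$ at step $h$. On the event of Lemma C.1, for $k\ge K^{1/10}$, we have $F_{J+1}\ge H/5$ and
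$$F_h=[BZ_hF_{h+1}]_h,\qquad U_h\le\big(1+U_{h+1}+\Pi/\sqrt k+BZ_hF_{h+1}\big)^+ .\tag{D.4}$$
The same $Z_h$ appears in both formulas. The last term is absent for $h\notin[3,J]$.

**One negative maximum lowers the optimal path's estimate.** Define $\rho_{J+1}=1$ and $\rho_h=\min\{1,BZ_h\rho_{h+1}\}$. If $Z_h,\dots,Z_J>0$, then $F_h\ge\rho_hH/5$. Conditionally on these signs,
$$\mathbb E\rho_h^{-1/2}\le1+\tfrac12\mathbb E\rho_{h+1}^{-1/2}\le2 .$$
So $\rho_h\ge1/16$ with conditional probability at least $1/2$.

Call an episode *bad* if, for some $h\in[3,J]$,
$$Z_{h+1},\dots,Z_J>0,\qquad\rho_{h+1}\ge1/16,\qquad Z_h\le-M^{-2}.$$
Episodes are bad independently. By Lemma F.1(d), each is bad with probability
$$\zeta\ge\frac{2^{-M}}{10}\sum_{j=0}^{J-3}(1-2^{-M})^j\ge c\min\{1,H2^{-M}\}.$$

In a bad episode, (D.4) gives $U_h\le L_h-H/(80M^2)+\Pi/\sqrt k$. It also gives $F_h=\dots=F_3=0$, so coordinate 1 cannot repair the loss at earlier steps. Hence $Q_2(z^*)\le L_2-y$, where $y=H/(100M^2)$. In every episode, $Q_2(z^*)\le L_2$.

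**The suboptimal action loses less.** Step 2 is clean. By (B.1) and Lemma C.1, each of $\widetilde w_h$ and $\widetilde\theta_{h,0}$ is at least $1-\Pi/k-(\Pi/\sqrt k)\mathbf 1\{Z<0\}$, with its own copy of $Z$. Let $n_k$ count the negative copies among these at most $2H$ variables. Backward induction gives
$$Q_2(z^0)\ge L_2-\tau H-\Pi/k-\Pi n_k/\sqrt k .$$

By Chernoff bounds, w.h.p. two statements hold for all $k$. At least $\zeta k/2-2K^{1/10}$ episodes in $[K^{1/10},k)$ are bad, and $\sum_{t<k}n_t\le4H2^{-M}k+\Pi$. Choose $\tau=\zeta y/(8H)$. Then
$$D_k\le\Pi K^{1/10}+\Big(\frac{\zeta y}8+\Pi K^{-1/20}2^{-M}-\frac{\zeta y}2\Big)k\le K^{1/8}-\frac{\zeta y}4k,$$
where we used $\zeta y\ge c2^{-M}/\log^2K$. The gap is at least $\zeta y/16$. ∎

### D.4. Proof of Lemma 4.12

Let $\mu=e_0+\dots+e_n$, and let $g_i$ be an anchor for coordinate $i$ with reward $1/2$, for $0\le i\le n$. There are $n$ decision states $z_1,\dots,z_n$. The lottery selects $g_0$ with probability $1/2$, and each $g_i$ and each $z_i$ with $i\ge1$ with probability $1/(4n)$. Set
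$$\psi(z_i^0,g_i)=e_i,\qquad\psi(z_i^*,g_0)=e_0,\qquad\varphi(z_i^*)=\Delta e_0,\qquad\Delta=\tfrac1{10}b_1H\sqrt{d/K}\le1 .$$
We analyze the true run, in which every step $h\ge2$ is clean.

Let $N_i$ count the episodes before $k$ that reach $g_i$. Whatever the actor does, w.h.p. for all $k\ge K^{1/4}$,
$$N_0\ge k/3,\qquad k/(5n)\le N_i\le2k/(3n)\quad(i\ge1).$$
The ridge term and the episodes before $K^{1/10}$ contribute only $\Pi K^{1/10}$ to $\lambda+S_{h,i}^k$. So Lemma C.1 gives $\lambda+S_{h,i}^k=(1+o(1))N_iV_{h+1}^k(g_i)^2$. By (B.1),
$$V_{h+1}^k(g_i)(\widetilde\theta_{h,i}-1)=(1+o(1))\frac{b_1Z_{h,i}}{\sqrt{N_i}}+O(\Pi/k).$$

By Lemma C.1, truncation is inactive along these paths. The reward estimates at steps $h\ge3$ are common to both actions and cancel. Unrolling the recursion gives
$$Q_2(z_i^*)-Q_2(z_i^0)\le2\Delta+\frac\Pi k-\frac{b_1}{\sqrt k}\sum_{h=2}^{H-1}\Big(\sqrt n\,(Z_{h,i}^+-3Z_{h,i}^-)-2Z_{h,0}^+\Big).$$

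For fixed $i$, the summands are independent across $h$ and $k$. As $M\ge4$, each has mean at least $\frac58\sqrt n-2\ge\sqrt d/2$. The total variance of the weighted sum over all episodes is at most $\Pi$. By Kolmogorov's inequality, w.h.p. all its partial sums are within $K^{1/4}$ of their means, for every $i$. Hence, for $k\ge K/2$ and every decision state,
$$D_k\le2\Delta K+\Pi K^{1/4}-\tfrac12b_1(H-2)\sqrt{dK}<0 .$$
By (4.2), each such episode costs at least $\Delta/8$. Thus $R\ge c\Delta K$. ∎

### D.5. Proof of Lemma 4.13

Put $\omega_i=b_i/\sqrt{K+\lambda}$. This proof does not use Lemma C.1.

**Case 1: $b_2\le\sqrt\lambda$.** Let $s=b_2/\sqrt\lambda\le1$, and let $\rho\le1/4$ be a small absolute constant. The lottery selects $z$ with probability $K^{-1/4}$ and $\bot$ otherwise. Both actions lead to $\bot$, and
$$\varphi(z^0)=e_1,\qquad\varphi(z^*)=\rho e_2,\qquad w=\tfrac12e_1+\rho^{-1}e_2 .$$
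The gap is $1/2$. In the blocked run, $Q_2(z^*)\le\rho sZ^+$. After $N$ visits to $z$,
$$Q_2(z^0)=\Big[\frac N{2(N+\lambda)}+\frac{b_2Z'}{\sqrt{N+\lambda}}\Big]_2\ge\frac s4\,\mathbf 1\{Z'\ge\tfrac12\}.$$
To see this, use the first term if $N\ge\lambda$ and the second otherwise. For small $\rho$, Lemma F.1(b,e) and a Chernoff bound give $D_k\le0$ for all $k\ge K^{1/5}$, w.h.p. Lemma 4.8 gives $R\ge cK^{3/4}$.

**Case 2: $\omega_2>K^{1/4}$.** The lottery always selects $z$, and
$$z^0\to\bot,\qquad\varphi(z^0)=e_1,\qquad z^*\to y\to\bot,\qquad\varphi(y)=e_0 .$$
The gap is 1. In the blocked run, $Q_2(z^0)=L_2$ unless its copy of $Z$ is below $K^{-1/5}$. Call the probability of this exception $p_+$.

The optimal path has no data. So $Q_2(z^*)=0$ if either of two further independent copies of $Z$ is nonpositive. This has probability $p_-\ge\frac32\,2^{-M}$.

Thus $D_k/L_2$ is at most a random walk whose steps are differences of independent Bernoulli variables with means $p_+$ and $p_-$.

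- If $M\ge K^{1/20}$, then w.h.p. the walk has no upward step, by Lemma F.1(b).
- Otherwise Lemma F.1(a,d) gives $p_+\le(1+o(1))2^{-M}$. By the gambler's ruin formula, the walk ever becomes positive with probability at most $p_+/p_-\le2/3+o(1)$.

Lemma 4.8 with $k_1=1$ gives $R\ge cK$.

**Case 3: $b_2>\sqrt\lambda$ and $\omega_2\le K^{1/4}$.** We first show that
$$\omega:=\min\{1,\omega_1+\omega_2\}\ge K^{-1/2+\varepsilon/4}.$$
Otherwise $\lambda/(K+\lambda)\le\omega_2^2<1/2$, so $\lambda\le K$. Then $b_1,b_2\le\sqrt2K^{\varepsilon/4}$ and $\lambda\le b_2^2$, which makes the tuning moderate.

The lottery selects $z$ or $x$ with equal probability. All of $x,y,z^0,z^*$ lead to $\bot$, and
$$\varphi(x)=e_0,\qquad\varphi(z^*)=\Delta e_0,\qquad\varphi(z^0)=\varphi(y)=e_1,\qquad\psi(z^0,y)=e_1 .$$
We analyze the true run. The state $y$ is never visited, and all estimates in coordinate 1 are zero.

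Three copies of $Z$ enter $Q_2(z^0)$, and with probability at least $c$ all are at least $1/2$. In that case $V_3(y)\ge1/2$. Since $(\Sigma_2^k)_{11}\le\lambda+KH^2$, we then have $Q_2(z^0)\ge\omega/(4H)$. So, w.h.p.,
$$\sum_{k<K/2}Q_2^k(z^0)\ge cK\omega/H .$$

W.h.p. $x$ is visited at least $k/4$ times before each $k\ge C\log K$. For such $k$,
$$Q_2^k(z^*)\le\Delta\big(1+2\omega_2Z^+\sqrt{K/k}\big).$$
By Markov's inequality, with probability at least $1/2$,
$$\sum_{k\le K}Q_2^k(z^*)\le CH\log K+C\Delta K(1+\omega_2).$$
Take $\Delta=c'\omega/(H(1+\omega_2))$ with $c'\le1/12$ small. Then $D_k\le0$ for all $k\ge K/2$ with probability at least $1/3$. Considering $\omega_2\le1$ and $\omega_2>1$ separately gives
$$R\ge c\Delta K\ge cK^{1/2+\varepsilon/4}/H .$$

In all three cases, (4.1) gives $R>K^{1/2+\varepsilon/5}$. ∎

### D.6. Proof of Corollary 4.4

A bonus is (3.1) with $Z\equiv1$. Like a maximum of linear forms, it is positively homogeneous and subadditive in $x$. The proofs of Lemmas C.1, 4.9, 4.10, 4.12 and 4.13 therefore apply. In them, the conditions on $M$ served only to bound $\mathbb P(Z<1/2)$ and $\mathbb EZ^-$, which now vanish. In Case 2 of Lemma 4.13 we have $p_+=0$. Lemma 4.11 is not needed, and the proof of Theorem 4.1 gives the claim.

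With $Z\equiv1$, the per-episode bounds in those proofs give $Q_2^k(z^*)\le Q_2^k(z^0)$ throughout the range used, namely $k\ge k_1$ or $k\ge K/2$. A greedy policy with uniform tie-breaking then chooses $a^*$ with probability at most $K^{-2}$. This replaces (4.2).

If rewards are known, set $\widetilde w_h\equiv1$ and $b_2=0$. The moderate case is unchanged. Lemma 4.13 is replaced by two cases.

- Suppose $b_1\le\sqrt{\lambda d}/8$. Use the instance of Section D.1 with $p=1$, but let $z^0$ pay $1/2$ and move to $\bot$, and let $u\to\bot$. In the blocked run, $Q_2(z^*)\le1/4<Q_2(z^0)$ always. So $R\ge cK$.
- Otherwise $b_1\ge\sqrt\lambda$, and a tuning that is not moderate has $\omega_1\ge K^{-1/2+\varepsilon/4}$. The instance and argument of Case 3 apply with $\varphi(y)=e_0$ and $\omega_2=0$. ∎

## E. Regret Upper Bound

*Proof of Theorem 4.3.* Let $l_h^k=r_h+\mathbb P_hV_{h+1}^k-Q_h^k$. Telescoping the Bellman equations, as in Cai et al. (2020, Lemma 4.2), gives
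$$V_1^*(s_1)-V_1^{\pi^k}(s_1)=\sum_h\mathbb E_{\pi^*}\langle Q_h^k,\pi_h^*-\pi_h^k\rangle+\sum_h\mathbb E_{\pi^*}l_h^k-\sum_h\mathbb E_{\pi^k}l_h^k .$$

**The actor term.** At each $(s,h)$, exponential weights has regret at most $\alpha H^2K/2+\log|\mathcal A|/\alpha$. The state distribution under $\pi^*$ does not depend on $k$. So the first term sums to at most $H^2\sqrt{2K\log|\mathcal A|}$.

**Confidence bounds.** We use Theorem 2 of Abbasi-Yadkori et al. (2011). For $\lambda=1$ and conditionally $H/2$-sub-Gaussian noise, it states that with probability at least $1-\delta$, for all $k$,
$$\|\widehat\theta_h^k-\mu_h\|_{\Sigma_h^k}\le\tfrac H2\sqrt{\log\det\Sigma_h^k+2\log(1/\delta)}+\|\mu_h\|.$$
Here $\log\det\Sigma_h^k\le d\iota$. For $\delta=1/(KH^2)$ the right side is at most $\sigma_1/\kappa$. Rewards are noiseless, so $\|\widehat w_h^k-w_h\|_{\Lambda_h^k}\le\sqrt d=\sigma_2/\kappa$ always. Failures contribute at most $2H$ to the expected regret.

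Condition on the earlier episodes, with the bounds for episode $k$ holding, and on the perturbations at steps after $h$. Fix $(s,a)$, and put
$$u_1=\|\phi_h^k(s,a)\|_{(\Sigma_h^k)^{-1}},\qquad u_2=\|\varphi(s,a)\|_{(\Lambda_h^k)^{-1}}.$$
Before truncation, $Q_h^k(s,a)$ equals
$$r_h+\mathbb P_hV_{h+1}^k+\sum_{i=1}^2\sigma_iu_i(G_i+\delta_i),$$
where $|\delta_i|\le1/\kappa$ and $G_1,G_2$ are fresh copies of $G$. Also $r_h+\mathbb P_hV_{h+1}^k\in[0,L_h]$.

**Underestimation.** We have $l_h^k\le H$ always, and $l_h^k\le0$ unless some $G_i<1/\kappa$. So the second term sums to at most $2\Phi(1/\kappa)^MH^2K$ in expectation.

**Overestimation.** Averaging over $G_1$ and $G_2$,
$$\mathbb E[-l_h^k(s,a)]\le\sum_i\min\{H,\sigma_i(m+1/\kappa)u_i\}\le Cm\sigma_1\sum_i\min\{1,u_i\}.$$
The $k$-th trajectory is conditionally independent of the $k$-th critic. We may therefore evaluate this bound at $(s_h^k,a_h^k)$.

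The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) bounds $\sum_k\min\{1,u_i^2\}$ by twice the final log-determinant, hence by $2d\iota$. By Cauchy–Schwarz, the third term sums in expectation to at most
$$Cm\sigma_1H\sqrt{dK\iota}\le C\kappa m\iota\,dH^2\sqrt K .\qquad∎$$

## F. Bounds on Gaussian Noise

**Lemma F.1.** Uniformly in $M\ge1$:

(a) $c\sqrt{\log2M}\le m\le\min\{M,\sqrt{2\log2M}\}$. Also $\mathbb EZ^+=1$, $\mathbb EZ^-\le2^{1-M}$, and $Z$ is sub-Gaussian with an absolute constant.

(b) $\mathbb P(Z<1/2)\le e^{-c\sqrt M}$. In particular, $\mathbb P(Z\ge1/2)\ge c$.

(c) $\mathbb E[Z^{-1/2}\mid Z>0]\le C$.

(d) $\mathbb P(Z\le0)=2^{-M}$, $\mathbb P(Z\le-M^{-2})\ge2^{-M}/5$, and $\mathbb P(G\le t)\le e^{Mt}2^{-M}$ for $t\ge0$.

(e) For independent copies, w.h.p. $\sum_{t<k}Z_t^+\le1.1k+C\log K$ for all $k\le K$.

*Proof.* (a) The bounds on $m$ are the standard estimates for Gaussian maxima. Since $m\ge(2\pi)^{-1/2}$,
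$$\mathbb EG^-=\int_0^\infty\Phi(-t)^M\,dt\le2^{1-M}(2\pi)^{-1/2}\le2^{1-M}m .$$
The maximum is a 1-Lipschitz function, so Gaussian concentration gives the tail bound.

(b) For $t\ge0$, $1-\Phi(t)\ge ce^{-t^2}$. At $t=m/2$ this is at least $c(2M)^{-1/2}$. Hence $\Phi(m/2)^M\le e^{-c\sqrt M}$.

(c) On $(0,1/2]$, the density of $Z$ is at most $mM\Phi(m/2)^{M-1}$. This is bounded by (a) and (b). Also $\mathbb P(Z>0)\ge1/2$.

(d) Use $\mathbb P(G\le t)=\Phi(t)^M$ and $|\Phi(t)-\frac12|\le0.4|t|$. For the middle claim, $G\le-1/M$ implies $Z\le-M^{-2}$, and $(1-0.8/M)^M\ge0.2$.

(e) Apply a Chernoff bound using (a), and a union bound over $k$. ∎
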